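# Predictable Mobility in Proactive Networks: Prediction Diversity at Full Load on an Infinite Lattice of Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single cell, predicting requests $T$ slots ahead gives a diversity gain that vanishes as the load approaches the capacity $C$. We show that predicting the routes of the users removes this limitation in the plane. The model is an infinite lattice of cells with Poisson requests, symmetric lazy finite-range random-walk mobility, error-free predictions and a centralized causal scheduler. The lookahead $T$ exceeds a constant, and $C\to\infty$. In the plane, the optimal diversity gain is $\Theta(T^2)$ uniformly over loads in $[1/2,1)$. At **exactly full load**, blocking is still exponentially rare, and the optimal diversity gain is $T-O(T^{2/3}\log T)$. Both route prediction and the second dimension are needed. Every planar scheduler that ignores future routes has full-load blocking probability at least $e^{-O(T\sqrt C)}$. On a line with predicted routes, the optimal full-load blocking probability is $\exp(-C^{2/3+o(1)})$.

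## I. A Second Use for Prediction

El Gamal, Tadrous and Eryilmaz [1] proposed serving predictable requests early, so that a network can use more of its spectrum at a given reliability. We ask whether it can use all of its spectrum and remain exponentially reliable. Three observations lead to our answer.

- **Single-cell gains require idle spectrum.** At arrival rate $C^\gamma$, the gain found in [1] is $(1+T)(1-\gamma)$. At arrival rate $\rho C$, the journal version [2] guarantees an outage exponent of $(1+T)(\rho-1-\log\rho)$ per unit of capacity. Both expressions vanish at full load, and in a single cell no scheduler avoids this.

- **Routes are predictable too.** The evidence cited in [1] includes the predictability of human mobility [3], but the model has only one cell. A request with a known route can be served by any cell along that route. Predicted movements have been used for load balancing in simulations [4], and mobility is known to increase the throughput of relay networks [5].

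- **Time acts as an extra dimension.** In static minimax matching of random points, dimension two is critical and produces a $\log^{3/4}$ law [6], [7], while higher dimensions behave better [8]. Kanoria [9] showed that time plays the role of a further dimension in dynamic matching; see also [10]. The static results use the whole input, and these dynamic results control average matching costs. Here each request has a hard list of options, decisions are causal, and we want the exponent of the fraction lost.

The table summarizes our results. In it, $\delta=1-\rho$, $P_b$ is the optimal blocking probability, and $d(\rho)$ is its exponent per unit of capacity as $C\to\infty$. The assumptions are those of Section II, including a sufficiently large $T$.

| Network | $d(\rho)$ for $1/2\le\rho<1$ | Full load |
|---|---|---|
| Single cell | $O(\delta T)$ | $P_b=\Omega(1/(CT))$ |
| Line, route-blind | $O(\sqrt\delta\,T^{3/2})$ | $P_b=\Omega(1/(C^2T^3))$ |
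| Plane, route-blind | $O(T^2/\log(1/\delta))$ | $P_b\ge e^{-O(T\sqrt C)}$ |
| Line, route-predictive | $\Omega(\delta T^{3/2})$ and $O(T^{3/2})$ | $P_b=\exp(-C^{2/3+o(1)})$ |
| **Plane, route-predictive** | $\Theta(T^2)$, uniformly in $\rho$ | $d(1)=T-O(T^{2/3}\log T)$ |

The converse bounds in the last two rows hold even for schedulers that know the entire future. In the plane at full load, causality therefore costs nothing to first order in $T$.

Section II gives the model. Section III treats the route-blind benchmark and loads below one. Section IV proves the full-load results, and Section V lists what remains open.

## II. System Model

The cells are the points of $\mathbb Z^D$, where $D=0$ (single cell), $D=1$ (line) or $D=2$ (plane). A **node** is a pair $(x,n)$ of a cell and a slot. Each node can serve $C$ requests, where $C$ is an integer.

At each node, an independent Poisson number $Q(x,n)$ of requests is announced, with mean $\lambda=\rho C$ and $1/2\le\rho\le1$. A request announced at $(x,n)$ has deadline $n+T$ and an independent **route** $X_0=x,X_1,\dots,X_T$. It must be served, whole, at one of the nodes $(X_k,n+k)$, and is lost otherwise. The route is a random walk whose step law $p$ is symmetric, has finite support containing the unit vectors, and satisfies $p(0)\ge1/2$.

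A **route-predictive** scheduler learns each route when the request is announced. A **route-blind** scheduler learns each position only when the user reaches it. Earliest Deadline First, run in each cell without regard to future routes, is route-blind. Schedulers are causal, and may be centralized and randomized. Traffic is defined for all slots, and service starts at slot $0$.

The blocking probability of a scheduler is the upper limit, as $R\to\infty$, of the expected number of lost requests announced in $[-R,R]^D\times[0,R]$, divided by the expected number announced there. Let $P_b$ be its infimum over the class of schedulers in question. As in the linear scaling of [2], the **diversity gain** is
$$d(\rho)\triangleq\lim_{C\to\infty}\frac{-\log P_b}{C}.$$
Our bounds hold for both the lower and the upper limit.

The outage probability of [1], the fraction of nodes at which some request expires, has the same diversity gain. Indeed, the number of routes ending at a node is Poisson with mean $\lambda$, and its tail beyond $C^2$ is superexponentially small.

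Throughout, $c,K>0$ are constants that depend only on $p$ and may change from line to line. The constant $K_T$ may also depend on $T$. We assume $T\ge T_0$, where $T_0$ depends only on $p$.

Let $p_k$ be the $k$-step law. For large $\tau$ and $L=\lceil\sqrt\tau\rceil$, the local limit theorem [11] gives
$$p_k(x)\le Kk^{-D/2},\qquad p_{2k}(0)\ge ck^{-D/2},\tag{1}$$
$$p_k(x)\ge cL^{-D}\quad\text{for }\tau/8\le k\le\tau,\ |x|_\infty\le2L.\tag{2}$$
We use two other standard facts. The walk reaches distance $u$ within $k$ steps with probability at most $Ke^{-cu^2/k}$. A walk started uniformly in a cube of side $L$ stays in it for $2\tau$ steps with probability at least $c$.

Our schedulers divide time into **frames** $F_m=\{m\tau,\dots,(m+1)\tau-1\}$ with $\tau\le T/3$. **Cohort** $m$ consists of the requests with deadlines in $F_{m+2}$. They are all announced before $F_m$ begins, and can be served throughout their **window** $F_m\cup F_{m+1}$. The number of them visiting a given node of the window is Poisson with mean $\lambda\tau$.

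## III. Prediction Diversity with Mobility

### A. Route-Blind Network

We begin with the benchmark in which only the demand is predicted.

**Theorem 1.** *For route-blind schedulers and $1/2\le\rho<1$,*
$$d(\rho)\le K\delta T,\qquad d(\rho)\le K\sqrt\delta\,T^{3/2},\qquad d(\rho)\le \frac{KT^2}{\log(1/\delta)}$$
*for $D=0,1,2$, respectively. For $\rho=1$, the corresponding bounds are*
$$P_b\ge\frac c{CT},\qquad P_b\ge\frac c{C^2T^3},\qquad P_b\ge e^{-KT\sqrt C}.$$

**Proof.** Fix a node $(x_0,n_0)$ and an integer $t$, and put $\phi(x,n)=p_{n_0-n}(x_0-x)$. Let $Y=\sum Q(x,n)\phi(x,n)$, summed over all cells and the $t$ slots ending at $n_0-T$. Its mean is $\lambda t$ and its variance is
$$\sigma^2=\lambda\sum_{k=T}^{T+t-1}p_{2k}(0).$$

Condition on all the counts $Q$. Along each route, $\phi$ is a martingale. For a route-blind scheduler, the time of service or expiry is a stopping time. Thus $Y$ is the conditional mean of the total value of $\phi$ at the nodes where these requests are served or expire.

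The served requests contribute at most $C(t+T)$, since $\phi$ sums to one in each slot. When we sum over $(x_0,n_0)$, each lost request receives total weight $t$. Hence
$$\lambda tP_b\ge\mathbb E(Y-\mathbb EY-\Delta)^+,\qquad\Delta=CT+\delta Ct.$$

Put $y=\Delta+\sigma+1$ and multiply the arrival intensities in $Y$ by $1+4y\phi/\sigma^2$. The mean of $Y$ increases by $4y$, and its variance is at most $\sigma^2+4y\le5y^2$. By Chebyshev's inequality, the event $\{Y\ge\lambda t+y\}$ now has probability at least $4/9$. The likelihood ratio has second moment $\exp(16y^2/\sigma^2)$, so Cauchy–Schwarz gives
$$P_b\ge\frac{c(\sigma+1)}{\lambda t}\exp(-16y^2/\sigma^2).$$

For $\rho<1$, take $t=\lceil2T/\delta\rceil$. Then $\Delta\le4CT$, and by (1), $\sigma^2/C$ has order $T/\delta$, $\sqrt{T/\delta}$ and $\log(1/\delta)$, respectively.

For $\rho=1$, take $t=CT^2$, $t=C^2T^4$ and $t=\lceil Te^{T\sqrt C}\rceil$, respectively. Then $\sigma^2$ has order $C^2T^2$ in the first two cases and $C^{3/2}T$ in the third. ∎

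### B. Route-Predictive Network

With predicted routes, the planar gain is quadratic in $T$ and stays bounded away from zero as $\rho\uparrow1$.

**Theorem 2.** *For route-predictive schedulers, $T\ge T_0$ and $1/2\le\rho<1$,*
$$cT^2\le d(\rho)\le KT^2\quad(D=2),\qquad c\delta T^{3/2}\le d(\rho)\le KT^{3/2}\quad(D=1).$$

The proof uses the fact that routes are hard to confine. Let $S$ be a finite nonempty set of nodes in one frame, with time slices $S_0,\dots,S_{\tau-1}$. Put
$$a=|S|/\tau,\qquad\nu(S)=\sum_x\Pr\nolimits_x(X_t\in S_t\text{ for all }0\le t<\tau).$$

**Lemma 3.** *For $D\in\{1,2\}$ and large even $\tau$,*
$$\frac{\nu(S)}a\le1-c\min\{1,La^{-1/D}\},\qquad\frac{\nu(S)}a\le4\exp(-c\tau a^{-2/D}).$$

**Proof.** We use the translation argument of Coulhon and Saloff-Coste [12]. For finite nonempty $A\subset\mathbb Z^D$, the function $g(u)=|\{x\in A:x+u\notin A\}|$ is subadditive. Its average over $[0,r)^D$, with $r=\lceil(2|A|)^{1/D}\rceil$, is at least $|A|/2$. Splitting a maximizer into $\lceil r/L\rceil$ pieces gives a vector $v$ with $|v|_\infty\le L$ and $g(v)\ge|A|/(2\lceil r/L\rceil)$.

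Average the inequality $g(v)\le g(u)+g(v-u)$ over $|u|_\infty\le L$ and apply (2). Writing $P$ for the transition operator, we get
$$|A|-\langle1_A,P^{\tau/2}1_A\rangle=\sum_up_{\tau/2}(u)g(u)\ge f(|A|),$$
where $f(y)=c\min\{y,Ly^{1-1/D}\}$ and $c\le1$.

Some two slices $A,A'$ at time distance $\tau/2$ satisfy $|A|+|A'|\le2a$. The operator $P$ is positive semidefinite, and $y-f(y)$ is nondecreasing and superadditive. Therefore
$$\nu(S)\le\langle1_A,P^{\tau/2}1_{A'}\rangle\le\tfrac12\big(|A|-f(|A|)+|A'|-f(|A'|)\big)\le a-\tfrac12f(2a).$$
This is the first bound.

For the second we may assume $a\ge1$, since otherwise a slice is empty. At least half of the slices have size at most $2a$. By (1), there is $k\le Ka^{2/D}$ such that, after $k$ or more steps, the walk lies in any such slice with probability at most $1/2$. Select at least $\tau/(2k)$ such slices, spaced at least $k$ apart. Then $\nu(S)\le2a\cdot2^{1-\tau/(2k)}$. ∎

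**Proof of Theorem 2.** For the upper bounds, let $S$ be a cube of side $\lceil\sqrt T\rceil$ over $2T$ slots. The number of routes contained in $S$ is Poisson with mean at least $cC|S|$. With probability at least $e^{-KC|S|}$ it exceeds $C|S|$, and then a request is lost. Since $|S|\le KT^{1+D/2}$, the bounds follow.

For the lower bounds, take $\tau=2\lfloor T/6\rfloor$. Divide the lattice into cubes of side $R$, and serve cohort $m$ during $F_m$ by a maximum matching in each cube. Discard the requests that cross between cubes; their fraction vanishes as $R\to\infty$.

Let $N(S)$ count the requests of the cohort that remain in $S$ during the frame. By Hall's theorem, the loss in a cube is $\max_S(N(S)-C|S|)$. Join two nodes when one step of the walk can connect them. Both $N(S)$ and $|S|$ are additive over connected components, so the expected loss per node is at most
$$\sum_{S\ni z,\ S\text{ connected}}\mathbb E(N(S)-C|S|)^+,\tag{3}$$
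maximized over the node $z$.

The variable $N(S)$ is Poisson with mean $qC|S|$, where $q=\rho\nu(S)/a\le\rho$. The summand in (3) is therefore at most $C|S|e^{-C|S|I(q)}$, where $I(q)=q-1-\log q$.

If $a\le c_0\tau^{D/2}$, with $c_0$ a small constant, the second bound of Lemma 3 gives
$$|S|I(q)\ge c\tau^2a^{1-2/D}\ge c\tau^{1+D/2}.$$
Otherwise we use $I(q)\ge(1-q)^2/2$ and $1-q\ge\max\{\delta,cLa^{-1/D}\}$. In both cases $|S|I(q)\ge J$, where $J=c\tau^2$ for $D=2$ and $J=c\delta\tau^{3/2}$ for $D=1$.

At most $K^k$ connected sets of size $k$ contain $z$. Hence (3) is at most
$$e^{-CJ/2}\sum_{k\ge1}CkK^ke^{-CkI(\rho)/2}.$$
For fixed $\rho<1$, the sum tends to zero as $C\to\infty$. ∎

## IV. No Spare Capacity: The Pooling Phenomenon

At $\rho=1$ the last sum diverges. There is also a new source of loss: every unit of idle capacity must be matched by a lost request. A node visited by too few requests is now as harmful as a burst. Our main result shows that, in the plane, this event determines the optimal exponent to first order.

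**Theorem 4.** *For route-predictive schedulers with $D=2$, $\rho=1$ and $T\ge T_0$,*
$$T-KT^{2/3}\log T\ \le\ d(1)\ \le\ T-\log(1+T).$$

### A. From Flows to Schedules

Let $\rho=1$ and $s=\lceil T^{2/3}\rceil$. Take $\tau=\lceil T^{2/3}\log T\rceil$ if $D=2$, and $\tau=\lfloor T/10\rfloor$ if $D=1$.

Divide the cells into **tiles** of side $L$. A **block** is a tile during one frame, and has capacity $V=C\tau L^D$. We will use that, as $T\to\infty$,
$$s/\tau\to0,\qquad\tau s^{D/(D+2)}/T\to\infty,\qquad V/(CT)\to\infty.\tag{4}$$

A fair coin gives each request of cohort $m$ a **home frame**, $F_m$ or $F_{m+1}$. Its **home block** is the block it occupies in the first slot of that frame. The numbers $Z(B)$ of requests with home block $B$ are independent Poisson variables with mean $V$.

The blocks form a copy of $\mathbb Z^{D+1}$, with time direction $e_0$ and space directions $e_1,\dots,e_D$. A **flow** assigns a real number to each edge $B\to B+e_j$. Its divergence is outflow minus inflow. The flow is **causal** if its value on each such edge depends only on the values of $Z$ in the frame of $B$ and earlier frames.

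**Lemma 5.** *There is a constant $\beta>0$ such that the following holds for $T\ge T_0$. If $W$ is a causal flow with $\operatorname{div}W=Z-V-r$, then*
$$P_b\le K_Te^{-C(T-3\tau-4s\log T)}+K_T\sup_e\Pr(|W(e)|>\beta^2V)+\sup_B\frac{\mathbb E|r(B)|}V.$$

The flow balances the totals of the blocks, and the routes balance the nodes within them. A few atypical nodes are filled by borrowing from later cohorts. This last step gives the exponent $T$ rather than one of order $\tau$.

**Proof.**

*1) Two estimates.* Let $a_\omega(S)$ be the number of nodes of $S$ that request $\omega$ visits during its window. If $|h(\omega)|\le a_\omega(S)$ and $0<\epsilon\le1$, we claim that
$$\Pr\Big(\Big|\sum_\omega h(\omega)-\mathbb E\sum_\omega h(\omega)\Big|\ge\epsilon C\tau|S|\Big)\le2\exp\big(-c\epsilon^2C\tau|S|^{D/(D+2)}\big).\tag{5}$$

By (1), a walk from any node makes on average at most $k+K|S|k^{-D/2}$ visits to $S$, for every $k\ge1$. Optimizing in $k$ gives the bound $G=K|S|^{2/(D+2)}$. By the Markov property, the number of visits exceeds $j\lceil2G\rceil$ with probability at most $2^{-j}$.

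The requests that visit a given node in their windows have total intensity $2C\tau$, and their routes are random walks in both time directions. Let $\mu$ be the intensity measure of the requests. Summing over the nodes of $S$ gives
$$\int a_\omega(S)^2e^{|u|a_\omega(S)}\,d\mu\le KC\tau|S|G\qquad\text{for }|u|\le c/G.$$
The centered logarithmic moment generating function $\int(e^{uh}-1-uh)\,d\mu$ is thus at most $Ku^2C\tau|S|G$. Taking $u=\pm c\epsilon/G$ proves (5).

Next, let $\Omega$ be the union of two adjacent blocks in one frame, and let $S\subset\Omega$ with $|S|\le|\Omega|/2$. Call two nodes *distant* if their slots differ by at least $\tau/8$.

For $z\in S$ and $z'\in\Omega\setminus S$, at least $|\Omega|/4$ nodes $z''$ are distant from both. One of the pairs $(z,z'')$ and $(z'',z')$ crosses the cut, and each crossing pair arises at most $|\Omega|$ times. So at least $|S||\Omega|/8$ distant pairs cross the cut.

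**Mark** each request independently with probability $\beta\le1/2$. By (2),
$$\mathbb E\sum\nolimits'a_\omega(S)\,a_\omega(\Omega\setminus S)\ge2c_1C\tau^2|S|,\qquad\mathbb E\sum\nolimits'a_\omega(\{z\})\,a_\omega(B)\ge2c_1C\tau^2\tag{6}$$
for $z\in B$. Here $\sum'$ runs over the unmarked requests whose home frame is the frame in question. The constant $c_1$ does not depend on $\beta$. We fix $\beta$ sufficiently small, and then $T_0$ sufficiently large.

*2) Rounding the flow.* Along each row of blocks in direction $e_1$, form the partial sums of the values of $W$ on time edges, starting from a fixed block. Let $f(B)$ be their fractional parts. Add $f(B-e_1)-f(B)$ to the edge $B\to B+e_0$, and add $f(B)-f(B-e_0)$ to the edge $B\to B+e_1$.

The resulting flow $W'$ is causal, has the same divergence, and is an integer on every time edge. It differs from $W$ by at most one on each edge.

*3) The scheduler.* A request is a *resident* of a node if it visits that node during its home frame. A node $z$ of a block $B$ is **regular** if

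- its number of residents is within $\beta C\tau$ of $C\tau$;
- at most $3\beta C\tau$ marked requests visit it during their windows; and
- $\sum'a_\omega(\{z\})a_\omega(B)\ge c_1C\tau^2$.

These conditions refer to the original traffic, and are known when the frame begins.

A *lender* of a node in $F_m$ is a request that visits it, belongs to a cohort later than $m$, and is announced by slot $m\tau$. The number of lenders is Poisson with mean $C(T-3\tau+1)$. A request is *switchable* if it is marked and stays in one tile throughout its window.

At the start of $F_m$, the scheduler takes three steps.

- **Borrow.** In a fixed order, each irregular node of $F_m$ takes $C$ lenders that have not yet been borrowed, or as many as remain. These requests are assigned to $F_m$.

- **Switch.** For a block $B$ of $F_m$, let $b(B)$ count the requests borrowed so far by nodes of its tile whose home frames are later than $F_m$. Put $k=W'(B\to B+e_0)+b(B)$, and consider the unborrowed switchable requests of cohort $m$ in this tile. If $k>0$, move $k$ of them from $F_m$ to $F_{m+1}$. If $k<0$, move $|k|$ of them from $F_{m+1}$ to $F_m$. If there are too few, do nothing. All other unborrowed requests of the cohort keep their home frames.

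- **Match.** Serve the requests assigned to $F_m$ by maximum matchings in cubes of side $R$, as in Theorem 2.

This scheduler is causal, and the loss at the cube boundaries vanishes as $R\to\infty$. Bipartite matching is integral, so it suffices to find a large fractional matching in each frame.

*4) A good event.* Fix a block $B_0$ far from time $0$. Let $\Lambda$ be the union of the blocks within distance $KT$ of it, with distance measured in cells and slots. Take $K$ large enough that $\Lambda$ contains every route involved below.

Define a flow $\Phi^0$ on space edges as follows. Each request sends mass $1/\tau$ from its home block to the block of each node that it visits in its home frame. The mass travels along a shortest path chosen in a translation-invariant way. The flow $\mathbb E\Phi^0$ is constant in each direction, so it has zero divergence.

The good event is that the following hold throughout $\Lambda$.

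- **(a)** There are at most $4s$ irregular nodes.
- **(b)** $\sum'a_\omega(S)a_\omega(\Omega\setminus S)\ge c_1C\tau^2|S|$ for every adjacent pair $\Omega$ and every $S\subset\Omega$ with $s\le|S|\le|\Omega|/2$.
- **(c)** Every node has at most $3CT$ residents.
- **(d)** Every tile has at least $2\beta^2V$ switchable requests for each cohort and each of its two home frames.
- **(e)** $|\Phi^0-\mathbb E\Phi^0|\le\beta V$.
- **(f)** Every node has at least $4sC$ lenders.
- **(g)** $|W|\le\beta^2V$.

The number of subsets of $\Lambda$ does not depend on $C$, so union bounds cost only a factor $K_T$.

If (a) fails, then some $s$ nodes violate the same one-sided inequality in the definition of regularity. Sum that inequality over those nodes, dividing by $\tau$ in the case of the third condition. By (4)–(6), this has probability at most $K_Te^{-CT}$. The same bound holds for (b), using $h=a_\omega(S)a_\omega(\Omega\setminus S)/\tau$ on the requests in $\sum'$.

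Poisson tail bounds give the same estimate for (c) and (d). The means are $C\tau\le CT/10$ in (c), and at least $c\beta V\ge4\beta^2V$ in (d).

For (e), a request contributes at most one in absolute value to each edge, and its expected total contribution is at most $K$. By translation invariance, $\Phi^0(e)$ has variance at most $KV$. Bernstein's inequality and (4) again give $K_Te^{-CT}$.

Finally, the Poisson lower tail shows that (f) fails with probability at most $K_Te^{-C(T-3\tau-4s\log T)}$.

*5) A provisional allocation.* Place each borrowed request at the node that borrowed it. Spread every other request evenly over the regular nodes that it visits in its assigned frame. If there are none, use all its nodes in that frame.

Assume the good event, and consider the blocks near $B_0$. At most $4sC$ relevant requests are borrowed. By (f), each irregular node has load exactly $C$. By (d), (g) and (4), all required switches take place.

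Each spread request puts mass between $1/\tau$ and $1/(\tau-4s)$ on each of its regular nodes. The load of a regular node is therefore within $5\beta C$ of $C$.

Let $\Phi$ be the flow that carries each request from its home block to its provisional allocation. A borrowed request first travels within its home frame to the borrower's tile, and then backward in time. A switched request crosses one time edge. All other requests use the paths of $\Phi^0$.

Borrowing contributes $-b(B)$ to the edge $B\to B+e_0$. Hence $\Phi=W'$ on the time edges at $B_0$.

On a space edge, each borrowed request contributes at most $2$ to $|\Phi-\Phi^0|$. An unborrowed, unswitched request with $j$ irregular nodes in its home frame contributes at most $2j/\tau$, and a switched request contributes nothing. By (a), (c) and (4),
$$|\Phi-\Phi^0|\le8sC+24sCT/\tau\le\beta V.$$

Let $H$ be the restriction of $W'-\Phi+\mathbb E\Phi^0$ to space edges. Then $|H|\le3\beta V$ on the edges at $B_0$, and the total load of $B_0$ is
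$$Z(B_0)-\operatorname{div}\Phi(B_0)=V+r(B_0)+\operatorname{div}H(B_0).\tag{7}$$

*6) Leveling the load.* We make two kinds of corrections.

- For each space edge $B\to B'$, remove mass $H(B\to B')$ evenly from the regular nodes of $B$, and add it evenly to those of $B'$.
- For each block $B$, add the zero-sum function that equalizes the provisional loads of its regular nodes. We regard this as a correction on $B\cup(B+e_1)$.

Each correction is a zero-sum function on the set $\Omega^\circ$ of regular nodes of an adjacent pair. Each node belongs to at most six corrections. The corrections that change the load of $B_0$ have absolute value at most $10\beta C$.

To carry out a correction, allow each unmarked, unborrowed request of the frame to move mass at most $1/(6\tau^2)$ from any of its nodes in $\Omega^\circ$ to any other. Over all corrections, it gives up at most $1/\tau$ at each node, so its masses stay nonnegative.

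Let $S\subset\Omega^\circ$ with $|S|\le|\Omega^\circ|/2$. To bound the capacity of the cut between $S$ and $\Omega^\circ\setminus S$, start from (b) if $|S|\ge s$. If $|S|<s$, start from the third regularity condition summed over $S$.

In either case, we must delete at most $5s$ nodes from the second factor and at most $4sC$ borrowed requests from the sum. Since $\sum'a_\omega(S)\le2C\tau|S|$, the capacity of the cut is at least
$$\frac{c_1C\tau^2|S|-10sC\tau|S|-4sC\tau|S|}{6\tau^2}\ge\frac{c_1}{12}C|S|\ge10\beta C|S|.$$
By the max-flow min-cut theorem, the correction is feasible.

Carry out every feasible correction in the lattice, skip the others, and trim any load above $C$. This gives a fractional matching. By (7), on the good event it uses at least $V-|r(B_0)|$ units of the capacity of $B_0$. Requests arrive at rate $V$ per block, so the lemma follows. ∎

### B. The Plane

We need one tail bound. Put $\eta(B)=(Z(B)-V)/\sqrt V$. Consider a finite sum $\sum a(B)\eta(B)$ whose coefficients are *predictable*, meaning that $a(B)$ depends only on earlier frames. For $\sigma>0$ and $0\le y\le2\sqrt V$,
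$$\Pr\Big(\Big|\sum a\eta\Big|\ge y\sigma,\ \sum a^2\le\sigma^2\Big)\le2e^{-y^2/4}.\tag{8}$$

To see this, stop before the first frame at which the running sum of $a^2$ exceeds $\sigma^2$. Put $u=\pm y/(2\sigma)$, so that $|ua|\le\sqrt V$. Since $e^x-1-x\le x^2$ for $|x|\le1$, the process $\exp(u\sum a\eta-u^2\sum a^2)$ is a supermartingale, and (8) follows. By taking limits, it also holds for deterministic square-summable coefficients.

**Proof of Theorem 4.** The number of requests whose routes visit a given node is Poisson with mean $C(T+1)$. By Stirling's formula, it equals $C-1$ with probability
$$\exp\big(-C(T-\log(1+T))+o(C)\big).$$
In that case a unit of capacity is idle. At full load, the rates of idleness and loss are equal. This gives the upper bound.

For the lower bound we use the Pólya urn flow of Levin and Peres [13]. Start an urn with one ball of each of three colors. The numbers of added balls trace an increasing path in $\mathbb N^3$, whose $k$th point is uniform over the $\binom{k+2}2$ points with coordinate sum $k$.

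Let $f(e)$ be the probability that the path uses the edge $e$. Then $f$ is a unit flow out of the origin, and
$$\sum_ef(e)^2\le\sum_{k\ge0}\binom{k+2}2^{-1}=2.$$
Put
$$W(e)=\sum_B(Z(B)-V)f(e-B).$$
The series converges in $L^2$. The flow is causal because the path is increasing, and $\operatorname{div}W=Z-V$.

By (8) and (4), $\Pr(|W(e)|>\beta^2V)\le2e^{-\beta^4V/8}\le2e^{-CT}$. Lemma 5, with $r=0$, gives $d(1)\ge T-3\tau-4s\log T$. ∎

### C. The Line

On the line, the blocks form $\mathbb Z^2$, which has no unit flow of finite energy. The diversity gain at full load is then zero, but route prediction still improves the polynomial bound of Theorem 1 to a stretched exponential.

**Theorem 6.** *For route-predictive schedulers with $D=1$, $\rho=1$, $T\ge T_0$ and $C\ge C_0(T)$,*
$$\frac{cTC^{2/3}}{(\log C)^{1/3}}\le-\log P_b\le KTC^{2/3}.$$

The exponent $2/3$ comes from the $\log^{3/4}$ matching law, as does the correlation length of the planar random field Ising model [14]. The converse uses Shor's theorem. The main work is to attain the exponent causally.

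**Proof.**

*1) Converse.* Take $n$ plus points and $n$ minus points, independent and uniform in the unit square. Shor [6] proved that a maximum matching of minus points to plus points above and to their right leaves $\Omega(\sqrt n\log^{3/4}n)$ points unmatched on average.

Call a set *upper* if it is closed under moving up and to the right. By Hall's theorem and symmetry, a single sample of $n$ uniform points satisfies
$$\mathbb E\sup_{S\text{ upper}}\big(\#S-n\operatorname{area}(S)\big)\ge c\sqrt n\log^{3/4}n,$$
where $\#S$ counts the sample points in $S$. Making the sample size Poisson changes the left side by at most $\sqrt n$.

In this step, put $L=\lceil\sqrt T\rceil$ and $V=CTL$, and take a box of $RL$ cells and $RT$ slots. Place each announcement uniformly in the unit square of its node. Choose a nearly optimal upper set $S$ from these points, without looking at the routes.

Let $S'$ be the set of nodes whose squares meet $S$. The boundary of $S$ is monotone, so $|S'|\le\operatorname{area}(S)+KRT$. In each slot $S'$ is an interval, and these intervals grow with time.

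Consider a request announced before the last $T$ slots, at distance $u$ from the ends of its interval. It leaves $S'$ with probability at most $Ke^{-cu^2/T}$. Using $Q\le2C+(Q-2C)^+$, the expected number of requests of $S$ that leave $S'$ is at most $KRV+KR^2TLe^{-cC}$.

The expected loss in the box is therefore at least
$$cR\sqrt V(\log R)^{3/4}-KRV-KR^2TLe^{-cC}.$$
Take $R=\lceil\exp(K'V^{2/3})\rceil$ with $K'$ large. For $C\ge C_0(T)$ the loss is at least $RV$, so $P_b\ge1/R$.

*2) A steered flow.* Return to the parameters of Section IV-A. We build a vector field on $\mathbb R^2$ from $N$ scales. Each scale is steered to be nearly perpendicular to the sum of the coarser scales, so that the length of the total grows slowly. Put
$$g=\lceil8\log_2N\rceil,\qquad\theta=\sqrt{g/N}.$$

Let $\varphi_j$ be the symmetric triangular probability density on $[-2^{j-1},2^{j-1}]$. For $1\le j\le N$, let $\psi_j=\varphi_{j-1}-\varphi_j$, and let $\Psi_j$ be its compactly supported antiderivative. Put $\chi(t)=((1-t)^+)^2$.

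We list the time component of a vector first. Given a velocity $v$ and a lifetime $\ell=2^j/\kappa$, define the *packet*
$$w_j(x,t)=\chi(t/\ell)\,\psi_j(x-vt)\,(1,v)-\ell^{-1}\chi'(t/\ell)\,\Psi_j(x-vt)\,(0,1)$$
for $t\ge0$, and $w_j=0$ for $t<0$. Its divergence vanishes for $t>0$, and it has source $\psi_j$ at $t=0$. For every vector $u=(u^0,u^1)$,
$$|u\cdot w_j|\le K2^{-j}\big(|u^0+vu^1|+\kappa|u^1|\big).\tag{9}$$

To *steer by* $u$ means to choose
$$(v,\kappa)=\begin{cases}\big(-u^0/u^1,\ \theta|u|^2/|u^1|^2\big)&\text{if }u\ne0\text{ and }|u^1|\ge\theta|u|,\\(0,\ 1/\theta)&\text{otherwise.}\end{cases}$$
In both cases $|v|\le1/\theta$, $\theta\le\kappa\le1/\theta$, and
$$\frac{1+v^2+\kappa^2}\kappa\le\frac2\theta,\qquad\frac{|u^0+vu^1|^2+\kappa^2|u^1|^2}\kappa\le2\theta|u|^2.\tag{10}$$

Index the blocks by $(i,m)\in\mathbb Z^2$ and define, for $j=N,N-1,\dots,1$,
$$X_j(x,t)=\sum_{i,m}\eta(i,m)\,w_j^{i,m}(x-i,t-m),\qquad U_j=\sum_{l=j}^NX_l,$$
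with $U_j=0$ for $j>N$. For $j>g$, the packet $w_j^{i,m}$ is steered by an integer vector nearest to $U_{j+g}(i,m-1)$. For $j\le g$, it has $(v,\kappa)=(0,1)$. The sums are locally finite, the coefficients are predictable, and every lifetime is at least one.

Let $W$ be $\sqrt V$ times the flux of $U_1$ across the sides of the unit squares centered at lattice points. This flow is causal. Since $\sum_j\psi_j=\varphi_0-\varphi_N$, we have $\operatorname{div}W=Z-V-r$, where $r$ is an average of values of $Z-V$ with weights at most $2^{1-N}$. Hence
$$\mathbb E\,r^2\le2^{1-N}V.\tag{11}$$

*3) The steering varies slowly.* Assume that $N$ is large and $25N\le4V$. Fix a point $z=(x,t)$. A packet of scale $j$ can affect $z$ only if
$$0\le t-m<2^j/\theta,\qquad|x-i|\le2^{j+1}/\theta^2.\tag{12}$$
For $j>g$, put $u_j=U_{j+g}(x,t-2^j/\theta)$. This vector is determined before any packet in (12) is born.

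Let $\mathcal G$ be the event that, for all $j>g$, the field $U_{j+g}$ is within distance one of $u_j$ at $z$ and at every point $(i,m-1)$ with $(i,m)$ in (12). We claim that $\Pr(\mathcal G^c)\le4e^{-2N}$.

Each comparison involves two points at distance at most $\zeta=K2^j\theta^{-2}$. Consider a scale $l\ge j+g$. At most $K4^l\theta^{-3}$ packets can affect the two points, and after birth each is Lipschitz with constant $K4^{-l}\theta^{-2}$. At most $K\zeta2^l\theta^{-2}$ of them are born between the two times, and each is bounded by $K2^{-l}/\theta$.

The squared coefficients in the difference of the two values of $X_l$ therefore sum to at most
$$K\theta^{-7}\zeta^24^{-l}+K\theta^{-4}\zeta2^{-l}\le K\theta^{-9}2^{j-l}.$$
Summing norms over $l$, the coefficients for $U_{j+g}$ have norm at most $K\theta^{-5}2^{-g/2}\le KN^{-3/2}$. Apply (8) with $y=4\sqrt N$ to both components. There are at most $e^{2N}$ comparisons, which proves the claim.

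*4) Concentration across scales.* For $j>g$, put
$$A_j=|u_j|+1/\theta,\qquad Y_j=u_j\cdot X_j(z)/A_j.$$
We show that, with probability at least $1-e^{-N}$, the event $\mathcal G$ holds and
$$\sum_j|X_j(z)|^2\le KN/\theta,\qquad\sum_{j>g}Y_j^2\le KN\theta.\tag{13}$$

On $\mathcal G$, the steering vectors in (12) are within distance two of $u_j$, so they take at most 25 values. For each $j$ and $m$, at most $K2^j$ values of $i$ thus contribute at $z$.

If functions $f_j$ on $\mathbb Z$ have supports of size at most $K2^j$, then
$$\Big\|\sum_jf_j\Big\|_2^2\le K\sum_{j,l}2^{\min(j,l)}\|f_j\|_\infty\|f_l\|_\infty\le K\sum_j2^j\|f_j\|_\infty^2.\tag{14}$$

Fix a unit vector $(\alpha_j)\in(\mathbb R^2)^N$. For each $m$, apply (14) to the coefficients of $\sum_j\alpha_j\cdot X_j(z)$. Each steering value contributes for at most $2\ell=2^{j+1}/\kappa$ values of $m$. By (9) and the first bound in (10), the squared coefficients sum to at most $K/\theta$ on $\mathcal G$.

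Now fix a unit vector of scalars $\alpha_j$ and consider $\sum_j\alpha_jY_j$. Its coefficients are predictable by the choice of $u_j$. On $\mathcal G$, a packet $w$ steered by $u$ satisfies $|u_j\cdot w|\le|u\cdot w|+2|w|$. By both bounds in (10), the squared coefficients sum to at most
$$K\sum_j\alpha_j^2\,\frac{\theta(|u_j|+2)^2+1/\theta}{A_j^2}\le K\theta.$$

Apply (8) with $y=5\sqrt N$ over $1/2$-nets of the two unit spheres, each of size at most $25^N$. This proves (13).

*5) The size of the flow.* Assume $\mathcal G$ and (13), and let $M=\max_{k>g}|U_k(z)|$. Expand $|U_k(z)|^2$, separating the pairs of scales that differ by less than $g$. This gives
$$M^2\le2g\sum_j|X_j|^2+2\sum_j|X_j|+2\sum_{j>g}A_j|Y_j|.$$
Since $A_j\le M+1+1/\theta$, Cauchy–Schwarz and (13) yield
$$M^2\le K\big(gN/\theta+MN\sqrt\theta\big),$$
so $M^2\le KN^{3/2}g^{1/2}$. The scales $j\le g$ add at most $K\sqrt{gN/\theta}$ to the length. Thus
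$$\Pr(|U_1(z)|>M_0)\le e^{-N},\qquad M_0=KN^{3/4}(\log N)^{1/4}.$$

The packet counts and size bounds of step 3 also give $\mathbb E|U_1(z)|^2\le KN^5$. Hence $\mathbb E(|U_1(z)|-M_0)^+\le KN^{5/2}e^{-N/2}$. Integrating along a side of a unit square and using Markov's inequality,
$$\Pr\big(|W(e)|>(M_0+1)\sqrt V\big)\le KN^{5/2}e^{-N/2}.$$

Choose $N=\lfloor cV^{2/3}(\log V)^{-1/3}\rfloor$, with $c$ small enough that $M_0+1\le\beta^2\sqrt V$. Lemma 5 and (11) give $P_b\le e^{-cN}$ for $C\ge C_0(T)$. Since $V$ has order $CT^{3/2}$, the theorem follows. ∎

## V. Conclusions

In a single cell, exponential reliability requires spare capacity at every fixed lookahead. In the infinite planar model with predicted routes, it does not. The diversity gain is quadratic in $T$ for loads in $[1/2,1)$, and asymptotic to $T$ at full load. The drop at $\rho=1$ reflects a change in the limiting event, from an overloaded region to a single node with too little work. Predicting the demand alone gives no positive full-load gain in the plane, and predicting the routes gives none on the line.

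The infinite lattice matters at exactly full load. A finite network of $n$ cells can do no better than one cell of capacity $nC$, so Theorem 1 gives $P_b\ge c/(nCT)$. Our schedulers also rely on exact predictions and on coordination over long distances.

We have not determined whether the route-blind bounds are attained. On the line, there remains a factor $\delta$ between the bounds of Theorem 2, and a factor $(\log C)^{1/3}$ between those of Theorem 6. It is also open how much of the planar gain survives errors in the predicted routes.
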